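# The Exact Regret Cost of PAC-Bayes-Bernstein Guarantees in Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes-Bernstein inequality evaluates a bandit policy through the cumulative variance of importance weighted samples. Seldin et al. (2012) asked for a strategy that suits this analysis and has the long-run regret of UCB. We show that logarithmic regret is possible, that the Lai–Robbins constant is not, and we compute the loss.

Suppose that the variance of the played policy must stay below $Bt$ in a game with $K$ arms. The best possible multiple of the Lai–Robbins constant is infinite for $B\le2$. For $B>\max\{2,(K+1)/2\}$ it equals $2+1/(B-2)$. For $K\gg B$ it is $\left(\frac{2B-1}{2B-3}\right)^{(2+o(1))K}$, so a variance far below $Kt$ has an exponential cost.

A loss remains if importance weighting is replaced by any other estimator. Evaluating the played policy to accuracy $t^{-\alpha}$ with confidence $1-\delta$, in a way that survives one change of the environment, costs exactly a factor $1+(1-\delta)\alpha/(1-\alpha)$.

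## 1. Introduction

A learner with limited feedback may be asked both to play well and to report how good its current policy is. Seldin et al. (2012) addressed the second task by applying a PAC-Bayes-Bernstein inequality to importance weighted rewards. This is a martingale argument, so it remains valid when the mean rewards drift. Its accuracy depends on a cumulative variance, which is large when the policy puts weight on arms that were rarely sampled in the past.

Their analysis gives accuracy $\tilde O(t^{-1/3})$ and regret $\tilde O(t^{2/3})$. They proposed a variance of order $Kt$ as the route to accuracy $\tilde O(t^{-1/2})$. They also observed that UCB does not fit their framework, and asked for a strategy that does fit and matches the regret of UCB in the long run.

Later work has treated regret and evaluation largely separately. On the regret side, importance weighting is now known to allow polylogarithmic regret (Seldin et al., 2013; Seldin and Lugosi, 2017) and logarithmic regret (Zimmert and Seldin, 2021). These results do not keep the variance of the played policy linear along every history.

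On the evaluation side, work on adaptive experiments asks for accurate estimates of arm means or their differences (Erraqabi et al., 2017; Simchi-Levi and Wang, 2023). Some of it allows nonstationary rewards (Liang and Bojinov, 2023; Sahu and Wells, 2026). Such targets involve suboptimal arms, so polynomial accuracy forces polynomial regret.

We require only that the policy *being played* be evaluated. This turns out to cost a constant factor in regret. We prove lower bounds on that factor for all strategies and construct strategies that match them. We know of no earlier bound for this problem that exceeds the bound of Lai and Robbins (1985).

Several ingredients come from earlier work.

- The change of measure is that of Lai and Robbins. Its consequence that efficient strategies overlook the best arm with polynomial probability is studied by Fan and Glynn (2021).
- Our tests use the confidence bounds of KL-UCB (Garivier and Cappé, 2011).
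- Choosing policies under constraints on inverse probabilities is an idea of Dudík et al. (2011).
- Truncation of importance weights is standard (Ionides, 2008).

A factor of two also appears, for a different reason, in explore-then-commit strategies (Garivier et al., 2016). Our strategies are free to revise their choice at any time.

Section 2 states the results, Section 3 relates them to the variance studied by Seldin et al., and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Main Results

We first determine the cost of evaluating the played policy by an arbitrary estimator. We then determine the cost of a linear bound on the variance.

### 2.1 The Price of Self-Evaluation

There are $K\ge2$ arms with Bernoulli rewards. An *instance* is a vector of means $R\in(0,1)^K$ with a unique best arm $a^*$. Let $\Delta(a)=R(a^*)-R(a)$ and $d_a=kl(R(a),R(a^*))$, where $kl$ is the binary relative entropy.

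A strategy maps the history $\mathcal T_t$ of the first $t$ rounds, which may include a random seed, to a policy $\pi_{t+1}$. It then draws $A_{t+1}\sim\pi_{t+1}$ and observes the reward $R_{t+1}$. Let $N_t(a)$ be the number of pulls of $a$ in the first $t$ rounds, and define

$$\mathrm{Reg}_T=\sum_a\Delta(a)\,\mathbb E N_T(a),\qquad \mathrm{LR}(R)=\sum_{a\ne a^*}\frac{\Delta(a)}{d_a}.$$

The *price* of a strategy is

$$\sup_R\ \limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\mathrm{LR}(R)\ln T}.$$

Every strategy has price at least 1 (Lai and Robbins, 1985), and KL-UCB has price 1 (Garivier and Cappé, 2011). A strategy is *consistent* if $\mathrm{Reg}_T\le T^{o(1)}$ on every instance. A finite price implies consistency.

For a function $f$ on arms and a distribution $\rho$, write $f(\rho)=\sum_a\rho(a)f(a)$. The importance weighted samples are $R^a_t=R_t\mathbf 1\{A_t=a\}/\pi_t(a)$. Their cumulative variance is bounded by the observable quantity

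$$W_t(a)=\sum_{\tau=1}^t\frac1{\pi_\tau(a)}.$$

A strategy has *variance budget* $Bt^\beta$ if, along every history, all its probabilities are positive and

$$W_t(\pi_{t+1})\le Bt^\beta\qquad\text{for all }t\ge1.$$

A budget is what the PAC-Bayes-Bernstein inequality needs in order to evaluate the played policy. To state this, let the means form an arbitrary deterministic sequence $R^{(1)},R^{(2)},\dots$, and put $\bar R_t(a)=\frac1t\sum_{\tau\le t}R^{(\tau)}(a)$.

**Lemma 1.** *Let a strategy have budget $Bt^\beta$, and let $\delta\in(0,1)$. Define*

$$L_t=\ln\frac{2K}{\delta}+4\ln(t+1),\qquad \lambda_t=\sqrt{\frac{L_t}{Bt^\beta}},\qquad \tilde R_t(a)=\frac1t\sum_{\tau\le t}\min\{R_\tau^a,1/\lambda_t\}.$$

*For every sequence of means and every $t$, with probability at least $1-\delta/(t+1)^2$,*

$$|\tilde R_t(\pi_{t+1})-\bar R_t(\pi_{t+1})|\le2\sqrt{BL_t}\;t^{\beta/2-1}.$$

*In particular, the bound holds for all $t$ with probability at least $1-\delta$.*

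Our first theorem assumes only a weak form of this conclusion. Call a strategy *$(\alpha,\delta)$-self-evaluating* if there are estimates $Z_t$, computed from $\mathcal T_t$, and numbers $\zeta_t\le t^{-\alpha+o(1)}$ such that

$$\limsup_{t\to\infty}\ \sup\ \mathbb P\big(|Z_t-\bar R_t(\pi_{t+1})|>\zeta_t\big)\le\delta .$$

The supremum is over sequences of mean vectors that change at most once. The price is still measured on stationary instances only.

**Theorem 2.** *For every $K\ge2$, $\alpha\in(0,1/2]$ and $\delta\in[0,1)$, the infimum of the prices of $(\alpha,\delta)$-self-evaluating strategies is*

$$1+(1-\delta)\frac{\alpha}{1-\alpha}.$$

**Remarks:** As $\delta\to0$, the accuracy $t^{-1/3}$ of Seldin et al. costs a factor $3/2$, and the accuracy $t^{-1/2}$ costs a factor 2. No strategy that attains the Lai–Robbins constant is self-evaluating at any polynomial rate and any positive confidence.

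### 2.2 The Price of Linear Variance

Let $P(K,B)$ be the infimum of the prices of strategies with budget $Bt$.

**Theorem 3.** *If $B\le2$, then $P(K,B)=\infty$. If $B>2$, then*

$$P(K,B)\ge\Big(2+\frac1{B-2}\Big)\max\Big\{1,\frac{K-1}{2(B-1)}\Big\}.$$

*If in addition $B>(K+1)/2$, then*

$$P(K,B)=2+\frac1{B-2}.$$

The lower bound shows that the last formula fails whenever $2<B<(K+1)/2$, so the threshold is sharp. Far below the threshold the price grows exponentially, and the next theorem gives the exact exponent.

**Theorem 4.** *Fix $B_0>2$. As $K/B\to\infty$, uniformly over $B\ge B_0$,*

$$\ln P(K,B)=(2+o(1))\,K\ln\frac{2B-1}{2B-3}.$$

**Remarks:** The mechanism behind Theorem 3 is as follows. An arm pulled $O(\ln T)$ times in $T$ rounds has $W_T(a)\ge T^{2-o(1)}$. If it then turns out to be the best arm, the budget forbids playing it regularly until time about $T^{2+1/(B-2)}$. Overlooking the best arm is therefore more expensive than usual, and the learner must explore more to make it less likely.

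Theorem 4 has a different cause. Keeping an arm ready for sampling uses about $t/2$ of the budget. When the budget cannot support all arms, they must take turns. Each turn multiplies $\ln t$ by a constant, and an arm must be sampled in advance for the whole of its wait.

## 3. Towards a Tighter Variance Bound

Seldin et al. work with the cumulative variance of the regret estimates,

$$V_t(a)=\sum_{\tau\le t}\mathbb E\big[(R_\tau^{a^*}-R_\tau^a-\Delta(a))^2\,\big|\,\mathcal T_{\tau-1}\big].$$

Their proof bounds it by $W_t(a)+W_t(a^*)$. Our budget controls the first term, which does not involve the unknown $a^*$.

The exponential lower bound also holds for $V_t$ itself. It holds even when the variance bound is required on just one stationary instance, and only with positive probability.

**Corollary 5.** *Let $R(a^*)=0.6$, let $R(a)=0.5$ for all other arms, and let $B\ge1$. Suppose that a consistent strategy with positive sampling probabilities satisfies, with probability $p$ on this instance, $V_t(\pi_{t+1})\le Bt$ for all large $t$. Then*

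$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\mathrm{LR}(R)\ln T}\ge p\,e^{(1-o(1))K/B},$$

*where $o(1)$ depends only on $K$ and $B$ and vanishes as $K/B\to\infty$.*

Thus the target order $Kt$ cannot be lowered while the regret stays within a constant factor of the optimum. Conversely, Theorem 3 gives $P(K,2K)=2+1/(2K-2)\le5/2$.

A short calculation connects these quantities to the experiment of Seldin et al. Suppose that each suboptimal arm has probability proportional to $t^{-\gamma}$, with $\gamma>0$. Then

$$\frac{W_t(\pi_{t+1})}{t}\to1+\frac{K-1}{1+\gamma}.$$

Their experiment has $K=2$ and exploration rate $\gamma=1/2$. Adding $W_t(a^*)\sim t$ gives $\frac23\cdot2Kt$, which agrees with the level $0.66\cdot2Kt$ that they report. Logarithmic regret corresponds to $\gamma=1$, where the limit is the threshold $(K+1)/2$ of Theorem 3.

## 4. Discussion

Applying PAC-Bayes-Bernstein analysis to the played policy is compatible with logarithmic regret. At accuracy $t^{-1/2}$ it costs at least a factor of two, and no other estimator avoids this cost if it must tolerate a change in the rewards and succeed with probability tending to one.

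The results have three limits. First, they are asymptotic in the horizon, and our strategies are not tuned for short games. Second, Theorems 3 and 4 and Corollary 5 concern the played policy including its exploration. They do not apply if only an unsmoothed posterior is evaluated. Theorem 2 does apply in that case, provided the posterior is within $t^{-\alpha}$ of the played policy in total variation. Third, we do not address the conjecture of Seldin et al. about the variance of EXP3 itself.

The exact value of $P(K,B)$ for $2<B\le(K+1)/2$ remains open. So does the price of self-evaluation in bandits with side information.

## Appendix A. Proofs

Let $\Pi_t(a)=\sum_{\tau\le t}\pi_\tau(a)$. By the Cauchy–Schwarz inequality,

$$\Pi_t(a)W_t(a)\ge t^2.\tag{1}$$

Since $1-(1-e^{-1})p\le e^{-p/2}$, the process $\exp(\Pi_t(a)/2-N_t(a))$ is a supermartingale. Ville's inequality gives

$$\mathbb P\big(\exists t:\ \Pi_t(a)\ge2N_t(a)+2x\big)\le e^{-x}.\tag{2}$$

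We also use the function $\phi(x)=\ln\frac{x+1}{x-1}$ for $x>1$. It satisfies $\phi(x)\ge2/x$, and hence $|x\phi'(x)|/\phi(x)\le x^2/(x^2-1)$. So, uniformly in $x\ge2$,

$$\phi((1+\epsilon)x)=(1+O(|\epsilon|))\,\phi(x)\qquad\text{as }\epsilon\to0.\tag{3}$$

### A.1 Proof of Lemma 1

We use Theorem 1 of Seldin et al. (2012) with the uniform prior. It concerns $K$ martingales $M_t(a)$ with increments bounded in absolute value by $1/\lambda$ and with cumulative conditional variances $V'_t(a)$. It states that, with probability at least $1-\delta'$, for all $\rho$,

$$|M_t(\rho)|\le\frac{\ln K+2\ln(t+1)+\ln(2/\delta')}{\lambda}+(e-2)\lambda V'_t(\rho).$$

Fix $t$, and take $\lambda=\lambda_t$ and $\delta'=\delta/(t+1)^2$. Let the increments be the variables $\min\{R^a_\tau,1/\lambda\}$ minus their conditional means. Then $V'_t(a)\le W_t(a)$.

Because $(x-1/\lambda)_+\le\lambda x^2/4$, truncation changes the conditional mean in round $\tau$ by at most $\lambda/(4\pi_\tau(a))$. Since $e-2+1/4<1$, we obtain

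$$t\,|\tilde R_t(\rho)-\bar R_t(\rho)|\le L_t/\lambda+\lambda W_t(\rho).$$

Take $\rho=\pi_{t+1}$ and apply the budget. ∎

### A.2 Proof of the Lower Bound in Theorem 2

The following lemma also serves Theorems 3 and 4. Part (i) is an almost sure form of the Lai–Robbins bound.

**Lemma 6.** *Fix a consistent strategy, an instance, and an arm $a\ne a^*$. Let $U_T=d_aN_T(a)/\ln T$.*

*(i) Almost surely, $\liminf U_T\ge1$.*

*(ii) If the strategy has budget $Bt$ with $B>2$, then almost surely $\liminf U_T\ge2+1/(B-2)$.*

*(iii) If the strategy is $(\alpha,\delta)$-self-evaluating, then $\limsup\mathbb P(U_T\le\kappa_1)\le\delta$ for every $\kappa_1<1/(1-\alpha)$.*

**Proof.** Let $\kappa$ be $1$, $2+1/(B-2)$ or $1/(1-\alpha)$, respectively. Take $0<\kappa_1<\kappa_2<\kappa_3<\kappa$, with $\kappa_3>1$ in (ii) and (iii). Choose $R'\in(R(a^*),1)$ with $\kappa_1\,kl(R(a),R')<\kappa_2d_a$.

Let $\mathbb P'$ refer to the instance in which the mean of $a$ is replaced by $R'$, so that $a$ is the best arm. Let $\mathcal L_T=\ln(d\mathbb P/d\mathbb P')$ on $\mathcal T_T$, and define

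$$E_T=\{U_T\le\kappa_1,\ \mathcal L_T\le\kappa_2\ln T,\ \Pi_T(a)\le\ln^2T\}.$$

The variable $\mathcal L_T$ is the sum of the first $N_T(a)$ terms of an i.i.d. sequence with mean $kl(R(a),R')$. By the strong law and (2), $\mathbb P$-almost surely the first condition in $E_T$ implies the other two for all large $T$. Moreover, $\mathbb P(E_T)\le T^{\kappa_2}\mathbb P'(E_T)$.

For (i) and (ii) it is therefore enough to prove

$$\mathbb P'(E_T)\le T^{-\kappa_3+o(1)}.\tag{4}$$

Indeed, the Borel–Cantelli lemma along $T=2^i$ and the monotonicity of $N_T(a)$ then give $\liminf U_T\ge\kappa_1$ almost surely.

*(i)* On $E_T$ the other arms are pulled $T-O(\ln T)$ times. Consistency under $\mathbb P'$ gives (4).

*(ii)* Choose $\xi\in(0,1)$ so small that $w=B-1+\xi$ satisfies $(\kappa_3-1)(1-1/w)<1$. We claim that on $E_T$, for large $T$ and all $T\le t\le T^{\kappa_3}$,

$$W_t(a)\ge W_T(a)(t/T)^{1/w}\qquad\text{and}\qquad\pi_{t+1}(a)\le\xi.$$

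The first inequality holds at $t=T$. Suppose that it holds at $t$. By (1),

$$\frac{W_t(a)}t\ge\frac{T^{1-(\kappa_3-1)(1-1/w)}}{\ln^2T}\ge\frac B\xi,$$

so the budget gives $\pi_{t+1}(a)\le\xi$. Every arm has $W_t\ge t$, so the other arms use at least $(1-\xi)t$ of the budget. Hence $\pi_{t+1}(a)W_t(a)\le wt$, and

$$W_{t+1}(a)\ge W_t(a)\Big(1+\frac1{wt}\Big)\ge W_t(a)\Big(1+\frac1t\Big)^{1/w}.$$

This proves the claim. The regret under $\mathbb P'$ at time $\lfloor T^{\kappa_3}\rfloor+1$ is thus $\Omega(T^{\kappa_3}\mathbb P'(E_T))$, and consistency gives (4).

*(iii)* Let $M=\lceil\ln T\rceil$. For $i=0,\dots,M$, let $\mathbb P_i$ refer to the environment in which $a$ has mean $R(a)+i/\ln^3T$ in the first $T$ rounds and mean $R'$ afterwards. The other arms are unchanged.

Fix $t\in[T,T^{\kappa_3}]$. All $o(1)$ terms below are uniform in $i$ and $t$. On $E_T$, the likelihood ratios on $\mathcal T_t$ satisfy

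$$\frac{d\mathbb P_0}{d\mathbb P_i}=\big(1+O(\ln^{-2}T)\big)^{O(\ln T)}=1+o(1),\qquad\frac{d\mathbb P_0}{d\mathbb P'}=e^{\mathcal L_T}\le T^{\kappa_2}.$$

Let $H=E_T\cap\{\pi_{t+1}(a)\ge1/2\}$. On $H$, the values of $\bar R_t(\pi_{t+1})$ in any two of these environments differ by at least $T/(2t\ln^3T)$. For large $T$ this exceeds $2\zeta_t$, because $t\zeta_t\le T^{\kappa_3(1-\alpha)+o(1)}$ and $\kappa_3(1-\alpha)<1$.

Let $H_i\subseteq H$ be the set of histories on which $Z_t$ is within $\zeta_t$ of the $i$-th value. These sets are disjoint, so $\mathbb P_0(H_i)\le1/M$ for some $i$. For this $i$,

$$\mathbb P_0(H)\le1/M+(1+o(1))\,\mathbb P_i(H\setminus H_i)\le\delta+o(1).$$

Since $\mathbb P_0(E_T)=\mathbb P(E_T)$, it follows that

$$\mathbb P'\big(\pi_{t+1}(a)<1/2\big)\ge T^{-\kappa_2}\,\mathbb P_0(E_T\setminus H)\ge T^{-\kappa_2}\big(\mathbb P(E_T)-\delta-o(1)\big).$$

Sum over $t\in[T,T^{\kappa_3}]$. By consistency, the left side sums to at most $T^{o(1)}$. As $\kappa_3>\kappa_2$, we get $\limsup\mathbb P(E_T)\le\delta$. Finally, $\mathbb P(U_T\le\kappa_1)=\mathbb P(E_T)+o(1)$. ∎

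For $1<\kappa_1<1/(1-\alpha)$, parts (i) and (iii) give $\liminf\mathbb EU_T\ge1+(1-\delta)(\kappa_1-1)$ for each suboptimal arm. Letting $\kappa_1\uparrow1/(1-\alpha)$ proves the lower bound in Theorem 2.

### A.3 Proof of the Lower Bounds in Theorems 3 and 4 and of Corollary 5

Let $n=K-1$ and $b\ge1$. Define $\Gamma(n,b)$ as the infimum of $\frac1n\sum_i\sigma_i$ over all $\sigma\in[1,\infty)^n$ that satisfy

$$\sum_{i,j\in I}\frac{\min\{\sigma_i,\sigma_j\}}{\sqrt{\sigma_i\sigma_j}}\le2b|I|\qquad\text{for every }I\subseteq\{1,\dots,n\}.\tag{5}$$

The first lemma reduces the problem to this quantity, and the second estimates it.

**Lemma 7.** *Consider a strategy with positive probabilities, on an instance whose suboptimal arms have equal means. Suppose that $\liminf d_aN_T(a)/\ln T\ge\kappa>0$ almost surely for all $a\ne a^*$. Let*

$$b_t=\frac1t\sum_{a\ne a^*}\pi_{t+1}(a)W_t(a),\qquad F=\Big\{\sum_t\frac{(b_t-b)_+}t<\infty\Big\}.$$

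*Then $\liminf\mathrm{Reg}_T/(\mathrm{LR}(R)\ln T)\ge\mathbb P(F)\,\kappa\,\Gamma(n,b)$.*

**Proof.** We argue almost surely on $F$. For $a\ne a^*$, let $t_a$ be the first $t\ge T$ with $A_{t+1}=a$. It is finite because $N_t(a)\to\infty$.

Fix $\epsilon>0$. If $W_t(a)>t^{2+\epsilon}$, then $\pi_{t+1}(a)\le b_t/t^{1+\epsilon}$, which is summable on $F$. By the conditional Borel–Cantelli lemma, only finitely many such times are followed by a pull of $a$. Hence, as $T\to\infty$,

$$\ln W_{t_a}(a)\le(2+o(1))\ln t_a.$$

Put $x_t(a)=\pi_{t+1}(a)W_t(a)$. Since $W_1(a)\ge1$,

$$\ln W_{t_a}(a)\ge\sum_{t<t_a}\ln\Big(1+\frac1{x_t(a)}\Big)\ge\sum_{t<t_a}\frac1{x_t(a)+1}.$$

Let $I$ be a set of suboptimal arms, and let $g_t=\sum_{a\in I}\mathbf 1\{t<t_a\}/\sqrt{\ln t_a}$. The last two displays and the Cauchy–Schwarz inequality give

$$2|I|+o(1)\ge\sum_t\sum_{a\in I}\frac{\mathbf 1\{t<t_a\}}{(x_t(a)+1)\ln t_a}\ge\sum_t\frac{g_t^2}{tb_t+n}.$$

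By convexity of $1/x$,

$$\frac1{tb_t+n}\ge\frac1{bt}-\frac{t(b_t-b)_++n}{b^2t^2}.$$

The subtracted terms are summable on $F$, and $g_t^2\le n^2/\ln T$. Their total contribution is therefore $o(1)$. Using $\sum_{t<s}1/t\ge\ln s$, we conclude that

$$2b|I|+o(1)\ge\sum_t\frac{g_t^2}t\ge\sum_{a,a'\in I}\frac{\min\{\ln t_a,\ln t_{a'}\}}{\sqrt{\ln t_a\ln t_{a'}}}.$$

Thus every finite limit point of the vector $\sigma_a=\ln t_a/\ln T$ satisfies (5), and so $\liminf\frac1n\sum_a\sigma_a\ge\Gamma(n,b)$. Finally,

$$d_aN_T(a)=d_aN_{t_a}(a)\ge(\kappa-o(1))\,\sigma_a\ln T.$$

Average over $a\neq a^*$ and apply Fatou's lemma. ∎

**Lemma 8.** *We have $\Gamma(n,b)\ge\max\{1,n/(2b)\}$. Moreover, $\ln\Gamma(n,b)\ge(2-o(1))\,n\,\phi(2b)$ as $n/b\to\infty$, uniformly over $b\ge1$.*

**Proof.** Let $\sigma$ satisfy (5), and let $\bar\sigma\ge1$ be its mean. By (5) and Jensen's inequality,

$$2bn\ge\Big(\sum_i\sigma_i^{-1/2}\Big)^2\ge n^2/\bar\sigma.$$

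This proves the first claim.

For the second, sort $\sigma$ in increasing order and fix $\epsilon\in(0,1/2)$. Let $m=\lceil(1-\epsilon)n\rceil$, $L=\ln(\sigma_m/\sigma_1)$ and $r=e^{-L/(2m)}$.

For $d<m$, the $m-d$ numbers $\ln(\sigma_{i+d}/\sigma_i)$ with $i\le m-d$ sum to at most $dL$. Appending $d$ zeros and applying Jensen's inequality gives

$$\sum_{i\le m-d}\sqrt{\sigma_i/\sigma_{i+d}}\ge mr^d-d.$$

Hence (5) with $I=\{1,\dots,m\}$ implies, for every $D<m$,

$$1+2\sum_{d=1}^Dr^d\le2b+\frac{D(D+1)}m.\tag{6}$$

Take $D=\lceil b(n/b)^{1/4}\rceil$. The right side of (6) is then $2b(1+o(1))$.

Let $r_0=e^{-\phi(2b(1+\epsilon))}$. Then $\frac{1+r_0}{1-r_0}=2b(1+\epsilon)$ and $r_0^D\le e^{-D/(2b)}\to0$. Therefore

$$1+2\sum_{d=1}^Dr_0^d\ge\frac{1+r_0}{1-r_0}(1-r_0^D)=2b(1+\epsilon-o(1)).$$

For large $n/b$, (6) forces $r<r_0$, which means $L>2m\,\phi(2b(1+\epsilon))$. At least $\epsilon n$ coordinates of $\sigma$ are at least $\sigma_m\ge e^L$, so $\bar\sigma\ge\epsilon e^L$. Since $n\phi(2b)\ge n/b\to\infty$, the claim follows from (3) by letting $\epsilon\to0$. ∎

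Now consider a consistent strategy with budget $Bt$, where $B>2$, and take $b=B-1$. Since $W_t(a^*)\ge t$, we have $(b_t-b)_+\le1-\pi_{t+1}(a^*)$. By consistency,

$$\mathbb E\sum_t\frac{1-\pi_{t+1}(a^*)}t\le\sum_{i\ge0}\frac{2^{-i}\,\mathrm{Reg}_{2^{i+1}}}{\min_{a\ne a^*}\Delta(a)}<\infty.$$

Thus $\mathbb P(F)=1$, and Lemmas 6(ii) and 7 give

$$P(K,B)\ge\Big(2+\frac1{B-2}\Big)\Gamma(K-1,B-1).$$

Lemma 8 now yields the lower bounds in Theorems 3 and 4. Since $P(K,B)$ is nonincreasing in $B$, letting $B\downarrow2$ settles the case $B\le2$.

For Corollary 5, note that for $a\ne a^*$,

$$V_t(a)=R(a)W_t(a)+R(a^*)W_t(a^*)-t\Delta(a)^2\ge W_t(a)/2.$$

So $\mathbb P(F)\ge p$ with $b=2B$. Apply Lemmas 6(i), 7 and 8, and use $2\phi(4B)\ge1/B$. ∎

### A.4 Proof of the Upper Bounds in Theorems 2 and 3

Both of our strategies use the same sampling rule, which enforces the budget, and the same tests. We analyze these two components first.

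**The sampling rule.** Fix $\beta\in[1,2)$, $\eta\in(0,1/6)$ and $v>1$. Let $c=\eta^2/K$ and $c_t=c/(t\ln^2(et))$.

At each time one arm $\ell$ is the *leader*. In round 1 the leader is arm 1, and every other arm has probability $c$. At time $t\ge1$, each arm $a\ne\ell$ has a *share* $u_t(a)\in(0,B]$ and a *cap*, and

$$\pi_{t+1}(a)=\min\Big\{\mathrm{cap}_t(a),\ \frac{u_t(a)\,t^\beta}{W_t(a)}\Big\}.$$

The leader receives the remaining probability. The cap is $c_t$ by default, $c$ while the arm is *under test*, and $1-\eta$ while the arm is the *challenger*.

There is at most one challenger, and its share is $v$. A *handover* starts when a challenger $a$ is named. It ends at the first time $t$ with $W_t(a)\le t^\beta/(1-2\eta)$, and $a$ then becomes the leader. The leader always has probability at least $\eta-\eta^2\ge c$.

**Lemma 9.** *The following statements hold along every history.*

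*(a) Outside handovers, $W_t(\ell)\le t^\beta/(1-2\eta)$. At all times,*

$$W_t(\pi_{t+1})\le\Big(1+3\eta+\sum_{a\ne\ell}u_t(a)\Big)t^\beta.$$

*(b) For $\theta>2$, let $C_\theta=\sup_tt^{1-\theta}/c_t$. Then $W_1(a)\le C_\theta<\infty$. If at time $t$ arm $a$ is the leader or has share at least $1/\theta$, then $\max\{C_\theta,W_t(a)/t^\theta\}$ does not increase from $t$ to $t+1$.*

*(c) Let $\omega>2$. A handover that starts at time $S$ with $W_S(a)\le S^\omega$ ends by time $O(S^h)$, where*

$$h=1+\frac{(\omega-1)v}{v-1}\quad\text{if }\beta=1,\qquad h=\frac\omega\beta\quad\text{if }\beta>1.$$

**Proof.** We begin with (c). Let $z_t=t^\beta/W_t(a)$ and $p_t=\pi_{t+1}(a)=\min\{1-\eta,vz_t\}$. Then

$$\frac{z_{t+1}}{z_t}=\frac{(1+1/t)^\beta}{1+z_t/(p_tt^\beta)}.$$

During the handover $z_t<1-2\eta$, so $z_t/p_t\le\gamma:=\max\{1/v,\frac{1-2\eta}{1-\eta}\}<1$. Consequently $z_t$ and $p_t$ are nondecreasing, and $z_t=\Omega(z_s(t/s)^{1-\gamma})$ for $S\le s\le t$.

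As long as $vz_t\le1-\eta$, we have $z_t/p_t=1/v$. Multiplying the ratios gives

$$z_t=\Omega\big(S^{1-\omega}(t/S)^{1-1/v}\big)\quad\text{if }\beta=1,\qquad z_t=\Omega(S^{-\omega}t^\beta)\quad\text{if }\beta>1.$$

Since $z_t<1$, this phase ends by time $O(S^h)$. Afterwards $z_t>(1-\eta)/v$, so the handover ends within a further constant factor of time.

For (a), the bound on $W_t(\ell)$ holds when $\ell$ becomes the leader. It is preserved until the next handover starts, because $\pi_{t+1}(\ell)\ge1-\eta^2$ until then. During a handover,

$$(1-\eta)(1-p_t)\le\pi_{t+1}(\ell)\le1-p_t,$$

and $p_t$ is nondecreasing. Hence

$$\pi_{t+1}(\ell)W_t(\ell)\le W_S(\ell)+\frac{t-S}{1-\eta}\le\frac{t^\beta}{1-2\eta}\le(1+3\eta)t^\beta.$$

Every other arm contributes at most $u_t(a)t^\beta$.

For (b), note that $W_1(a)\le1/c\le C_\theta$. Suppose that $W_t(a)\le Ct^\theta$ with $C\ge C_\theta$. Then

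$$1/\pi_{t+1}(a)\le\max\{1/c_t,\ \theta W_t(a)/t\}\le C\theta t^{\theta-1},$$

so $W_{t+1}(a)\le C(t+1)^\theta$ by convexity. ∎

**The tests.** Fix $Q>1$ and $\Lambda>0$. Let $s_j=s_0Q^j$ and $m_j=s_j^2$. Put $T_0=1$ and $T_j=\lceil e^{s_j}\rceil$ for $j\ge1$. *Epoch* $j$ consists of the times $T_j\le t<T_{j+1}$. The constant $s_0$ is chosen last and is sufficiently large in terms of the other parameters. No parameter depends on the instance.

Let $\hat\mu_n(a)$ be the mean of the first $n$ terms of the i.i.d. reward sequence of $a$. Let $kl^+(p,q)=kl(p,q)\mathbf 1\{p<q\}$, and let $q_j$ be the leader's sample mean at time $T_j$. An arm with no samples has sample mean 0.

A *test* of $a$ in epoch $j\ge1$ begins at time $T_j$. At each time $t$, including $T_j$ and the test's deadline, we check two rules in order.

1. If $N_t(a)\ge1$ and $N_t(a)\,kl^+(\hat\mu_{N_t(a)}(a),q_j)\ge\Lambda s_j$, the test stops and $a$ is *cleared*.
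2. Otherwise, if $N_t(a)\ge m_j$ or the deadline has come, the test stops without clearing $a$.

An *audit* is a test with the first rule omitted. Our strategies never run tests or audits during a handover.

Call a test or audit *funded* if $W_{T_j}(a)\le T_j^\omega$ and there are a number $y>1$ and a positive step function $u$, not depending on $j$, with the following properties. The deadline is at least $t^*=\lceil e^{ys_j}\rceil$, the share of $a$ is at least $u(\ln t/s_j)$ for $T_j\le t<t^*$, and

$$\omega+\int_1^y\frac{dx}{u(x)}<2y.\tag{7}$$

**Lemma 10.** *If a funded test or audit has not stopped before $t^*$, then $\Pi_{t^*}(a)\ge4m_j$.*

**Proof.** If the cap binds at some $t\in[T_j,t^*)$, then $W_t(a)\le Bt^\beta/c$, and (1) gives $\Pi_t(a)\ge cT_j^{2-\beta}/B$.

Otherwise $W_{t+1}(a)\le W_t(a)\big(1+1/(t\,u_t(a))\big)$ throughout, so

$$\ln W_{t^*}(a)\le\Big(\omega+\int_1^y\frac{dx}{u(x)}\Big)s_j+O(1).$$

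Now apply (1) and (7). In both cases $\Pi_{t^*}(a)\ge e^{\Omega(s_j)-O(1)}$, which is at least $4m_j$ when $s_0$ is large. ∎

Fix an instance and $0<\epsilon<\min_{a\ne a^*}\Delta(a)/3$. Let $\mathcal X_j$ be the event that at least one of the following holds:

- $\Pi_t(a)\ge4m_j$ and $N_t(a)<m_j$ for some $a$ and $t$;
- $|\hat\mu_n(a)-R(a)|>\epsilon$ for some $a$ and some $n\ge m_j$;
- $2\epsilon^2m_j<\Lambda s_j$, which is true for only finitely many $j$.

By (2) and Hoeffding's inequality, $\mathbb P(\mathcal X_j)=O(e^{-2\epsilon^2s_j^2})$.

Let $\mathcal Y_j$ be the event that $n\,kl^+(\hat\mu_n(a^*),R(a^*)-\epsilon)\ge\Lambda s_j$ for some $n\ge1$. For $p\le q-\epsilon$ we have $kl(p,q)\ge kl(p,q-\epsilon)+2\epsilon^2$, because $\partial_xkl(p,x)\ge4(x-p)$ for $x\ge p$. Chernoff's bound therefore gives

$$\mathbb P(\mathcal Y_j)\le\sum_ne^{-\Lambda s_j-2n\epsilon^2}=O(e^{-\Lambda s_j}).$$

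Let $J_X$ and $J_Y$ be the last indices $j\ge1$ at which $\mathcal X_j$ and $\mathcal Y_j$ occur, or 0 if there are none. Suppose that all tests and audits are funded. Then the following facts hold in each epoch $j>J_X$.

- **(F1)** At the start of a test or audit, the leader has at least $m_j$ samples. By the deadline, so does each examined arm that is not cleared. From then on, the sample means of these arms are within $\epsilon$ of the truth. This follows from Lemma 9(a), (1) and Lemma 10.
- **(F2)** If $a^*$ is the leader, every tested arm is cleared. Indeed, an arm with at least $m_j$ samples has sample mean at most $q_j-\epsilon$, so it passes the first rule by Pinsker's inequality.
- **(F3)** If also $j>J_Y$, a test of $a^*$ does not clear it, because then $q_j\le R(a^*)-\epsilon$.

Say that a strategy has *settled* at time $t_\star\ge T_{J_X+1}$ if, from then on, $a^*$ is the leader, there are no handovers or audits, and no test begun earlier is still running.

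**Lemma 11.** *Suppose that all tests and audits are funded. Suppose also that, for every instance and every $\epsilon$ as above, the strategy settles at a time satisfying*

$$\ln t_\star\le O(1)+\max\{Ms_{J_X},\ \Lambda's_{J_Y}\},$$

*where $M$ and $\Lambda'<\Lambda$ are constants. Then its price is at most $\Lambda$.*

**Proof.** The bounds on $\mathbb P(\mathcal X_j)$ and $\mathbb P(\mathcal Y_j)$ give $\mathbb Et_\star<\infty$. The expected number of pulls of an arm at the default cap is at most $\sum_tc_t<\infty$.

Any other pull of $a\ne a^*$ up to round $T$ is made in a test with $q_j\ge R(a^*)-\epsilon$ and $s_j\le\ln T$. If $a$ already has $n\ge1$ samples, such a pull requires $n\,kl^+(\hat\mu_n(a),R(a^*)-\epsilon)<\Lambda\ln T$. Each $n$ accounts for at most one pull. Therefore

$$\mathbb EN_T(a)\le O(1)+\frac{\Lambda\ln T}{kl(R(a)+\epsilon,R(a^*)-\epsilon)}+\sum_n\mathbb P\big(\hat\mu_n(a)>R(a)+\epsilon\big).$$

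The last sum is finite. Divide by $\ln T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

**The first strategy.** Let $B>\max\{2,(K+1)/2\}$. Take $\eta$ so small that

$$u=\frac{B-1-3\eta}{K-1}>\frac12,\qquad v=B-1-4\eta>1.$$

Outside handovers, every non-leader has share $u$. During a handover, the arms other than the leader and the challenger have share $\eta/K$. By Lemma 9(a), the strategy has budget $Bt^\beta$.

Given $Q>1$, choose

$$2<\omega'<\omega<\min\{3,\ 2+(Q-1)(2-1/u)\}.$$

Let $\theta=K/\eta$ and $\Lambda=hQ^4$. Choose an integer $D$ with $(\omega-\omega')Q^D>\theta(h+1)$.

Epoch 1 is a *testing epoch*. In a testing epoch $j$, all non-leaders are tested with deadline $T_{j+1}$. If all are cleared, epoch $j+1$ is again a testing epoch. Otherwise:

1. All non-leaders are audited in epoch $j+1$, with deadline $T_{j+2}$.
2. At time $T_{j+2}$, an arm with the highest sample mean becomes the challenger, unless it is the leader.
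3. The next testing epoch is $j+D+2$.

*Funding.* We check by induction that $W_t(a)\le t^\omega$ for all arms whenever a test, audit or handover starts. By Lemma 9(b) with exponent $\theta$, we always have $W_t(a)\le C_\theta t^\theta$. If no handover has run since time $t_0$, Lemma 9(b) with exponent $\omega'$ then gives

$$W_t(a)=O(t_0^\theta\,t^{\omega'}).$$

Taking $t_0=1$ proves the claim up to and including the start of the first handover. By Lemma 9(c), a handover that starts at $T_j$ ends at some $t_0\le T_j^{h+1}<T_{j+D}$. By the choice of $D$, the bound $W_t(a)\le t^\omega$ holds again from $T_{j+D}$ until the next handover starts.

Condition (7) holds with $y=Q$, by the choice of $\omega$. So all tests and audits are funded.

*Settling.* The first testing epoch $j_1>J_X$ satisfies $j_1\le J_X+D+2$. If its leader is $a^*$, the strategy has settled at $T_{j_1}$, by (F2).

Otherwise, by (F3), the first testing epoch $j_2\ge j_1$ that triggers an audit satisfies $j_2\le\max\{j_1,J_Y+1\}$. By (F1), the audit selects $a^*$. The handover ends by time $O(T_{j_2+2}^h)$, and the strategy has then settled, by (F2). In both cases

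$$\ln t_\star\le O(1)+\max\{hQ^{D+4}s_{J_X},\ hQ^3s_{J_Y}\}.$$

By Lemma 11, the price is at most $hQ^4$.

Now let $Q\to1$, which forces $\omega\to2$, and let $\eta\to0$. For $\beta=1$ the bound tends to $2+1/(B-2)$, which completes the proof of Theorem 3. For $\beta>1$ it tends to $2/\beta$.

For Theorem 2, take $\beta=2-2\alpha$. If $\alpha=1/2$, also take $B$ large. By Lemma 1, these strategies are $(\alpha,0)$-self-evaluating, and their price bounds approach $1/(1-\alpha)$. Use the random seed to run such a strategy with probability $1-\delta$ and KL-UCB with probability $\delta$. The mixture is $(\alpha,\delta)$-self-evaluating, and its price bound approaches

$$\delta+\frac{1-\delta}{1-\alpha}=1+(1-\delta)\frac{\alpha}{1-\alpha}.\qquad∎$$

### A.5 Proof of the Upper Bound in Theorem 4

The second strategy lets the arms take turns. Let $\beta=1$ and $b=B-1$. Fix $\nu\ge2$ and $\eta\in(0,1/6)$ with $(1-4\eta)(B_0-1)>1$. Set

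$$v=(1-4\eta)b,\qquad k=\lceil\nu b\rceil,\qquad G=\lceil K/k\rceil,\qquad\theta=\frac{2k}{\eta b},\qquad\omega=9\theta.$$

Define $r\in(0,1)$ by $\frac{1+r}{1-r}=(2-\eta)v$. Let $y_0=1$ and $y_i=(\omega/\eta)r^{-2i}$ for $1\le i\le k$. With $h$ as in Lemma 9(c), let $Q=2hy_k\ge4$ and $\Lambda=2Q^{G+1}$.

Split the arms into $G$ blocks of size at most $k$. Epoch $j$ belongs to block $j\bmod G$. An arm whose block is due in $i\in\{0,\dots,G-1\}$ epochs has *base share* $2^{-i}/\theta$. In each epoch $j\ge1$:

1. The non-leaders of the current block are tested, with deadline $S=\lceil e^{y_ks_j}\rceil$.
2. While $y_{i-1}\le\ln t/s_j<y_i$, the $l$-th arm of the block receives the additional share $v(1-r)r^{l-i}$, for each $l\ge i$.
3. At time $S$, we take an arm with the highest sample mean among the leader and the uncleared arms of the block. If it is not the leader, it becomes the challenger. All other non-leaders keep their base shares.

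*Budget.* The base shares sum to at most $2k/\theta=\eta b$. The additional shares sum to at most $v$ and are never used during a handover. By Lemma 9(a),

$$W_t(\pi_{t+1})\le(1+3\eta+\eta b+v)\,t\le Bt.$$

*Funding.* We argue by induction on $j$, assuming that each earlier handover ended within its own epoch. Let $a$ belong to the block of epoch $j$. Throughout epoch $j-i$, it was the leader or had share at least $2^{-i}/\theta$. Lemma 9(b) gives

$$W_{T_{j-i+1}}(a)\le\max\{C_\theta,W_{T_{j-i}}(a)\}\;T_{j-i+1}^{2^i\theta}.$$

Since $\ln T_{j-i+1}\le2s_jQ^{1-i}$ and $Q\ge4$, iterating over $i=1,\dots,j$ yields

$$\ln W_{T_j}(a)\le\ln C_\theta+8\theta s_j\le\omega s_j.$$

By Lemma 9(b) with exponent $\theta$, the bound $W_t(a)\le t^\omega$ persists throughout epoch $j$. A handover started at $S$ therefore ends by time $O(S^h)<T_{j+1}$. This completes the induction.

Let $u$ be the additional share of the $l$-th arm of the block. Then

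$$\int_1^{y_l}\frac{dx}{u(x)}\le\frac{y_l}{v(1-r)}\Big(r^{l-1}+(1-r^2)\sum_{d=0}^{l-2}r^d\Big)\le\frac{y_l(1+r)}{v(1-r)}=(2-\eta)y_l.$$

As $\omega<\eta y_l$, condition (7) holds with $y=y_l$. So all tests are funded.

*Settling.* Let $J=\max\{J_X,J_Y\}$. The block of $a^*$ has an epoch $j$ with $J<j\le J+G$. By (F1) and (F3), $a^*$ is the leader at the end of that epoch. By (F2), it remains the leader. The strategy has therefore settled at $T_{J+G+1}$, and Lemma 11 with $M=\Lambda'=Q^{G+1}$ gives

$$P(K,B)\le2Q^{G+1}.$$

It remains to evaluate this bound. We have $\ln(1/r)=\phi((2-\eta)v)$ and $\theta\le4\nu/\eta$, so

$$\ln Q=2k\,\phi((2-\eta)v)+O(\ln\nu),$$

where the implied constant depends only on $\eta$ and $B_0$. For fixed $\nu$ and $\eta$, we have $G+1=(1+o(1))K/k$ as $K/B\to\infty$. Also $k\phi(2b)\ge\nu$. Hence

$$\frac{\ln P(K,B)}{2K\phi(2b)}\le(1+o(1))\left(\frac{\phi((2-\eta)v)}{\phi(2b)}+O\Big(\frac{\ln\nu}\nu\Big)\right).$$

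Let $K/B\to\infty$, then $\nu\to\infty$, and then $\eta\to0$. By (3), the right side tends to 1, uniformly over $B\ge B_0$. Since $\phi(2b)=\ln\frac{2B-1}{2B-3}$, the proof is complete. ∎
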